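# The Price of Exact Symmetry: Sharp Latent-Size Bounds for Equivariant Slice Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Slice attention runs in linear time because its tokens communicate only through a fixed number of weighted sums. ISLA makes such a network exactly equivariant and consistent under remeshing, and asks whether these guarantees are compatible with the accuracy and cost of unconstrained slice attention. We prove that in the worst case they are not, however the symmetry is enforced. We construct a family of Dirichlet problems with $N$ boundary cells that a network with two sums and six ReLUs solves to error $\varepsilon$ in every pose. Every consistent, exactly equivariant network needs $\Omega(N)$ sums on this family, so its slice attention has quadratic cost. With fewer sums it is essentially no better than a network whose tokens do not communicate. The bound is tight, allows any depth and non-equivariant internal layers, and tolerates a small equivariance error. It follows from a Borsuk–Ulam theorem for adaptive linear measurements. For the full rotation group in three dimensions we determine the price for each pair of inputs. If two inputs have the same rotational average and anisotropy first appears at harmonic degree $t$, seven sums separate them in every pose, whereas the least number that does so with exact invariance lies between $t+1$ and $2t+61$.

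## 1 Introduction

Neural surrogates reach large meshes by sending all communication between points through a small latent state. In slice attention that state is a list of weighted means over the tokens (Wu et al., 2024). Averaging suffices for universal approximation when the width may grow (Lanthaler et al., 2023; Wen & Mishra, 2026), so the question that matters for cost is how many means a task requires.

ISLA (Sharpe, 2026) adds two guarantees to this design. Its predictions rotate exactly with the problem, for every input. Its sums are quadratures, so its predictions converge under mesh refinement. The question behind that work is whether one can have these guarantees and keep both the accuracy and the linear cost of slice attention.

Known limits on equivariant models do not settle this question, because each concerns one mechanism: steerable layers, a canonical frame, group averaging, or a single attention layer. A deep network could avoid all of them. It could read raw coordinates, estimate the pose, choose its next sums accordingly, and be equivariant only at the output. We prove lower bounds that cover every such design.

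| Task | Sums needed to be correct in every pose | Sums needed with exact symmetry |
|---|---|---|
| A family of Dirichlet problems with $N$ cells | at most $2$ | $\Theta(N)$ |
| Separating two 3D inputs that are isotropic below degree $t$ | at most $7$ | between $t+1$ and $2t+61$ |

**Contributions.** First, we show that exact symmetry can raise the latent size of a consistent network from a constant to the order of the mesh size, on Laplace's equation (Theorem 1). Second, we show that the Borsuk–Ulam obstruction, with its sharp constant, applies to networks none of whose internal features is equivariant (Theorem 2). Third, we show that in three dimensions no design detects anisotropy with fewer than half the sums that spherical harmonics use (Theorem 3). Complete proofs are in Appendix A.

## 2 What a Slice Network Can Depend On

**Setting.** A *token* $\tau$ holds a position, a normal, and boundary data. Tokens range over a compact metric space $T$ on which a rotation group $G$ acts continuously. The group is $\mathrm{SO}(2)$ for planar problems and for three-dimensional problems with one global direction, such as an inflow. It is $\mathrm{SO}(3)$ for three-dimensional problems with none.

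A weighted set of tokens is a probability measure $\mu=\sum_i w_i\delta_{\tau_i}$ on $T$, and so is the boundary that it discretizes. We write $\mu(\varphi)=\int\varphi\,d\mu$ and give the set $\mathcal P(T)$ of probability measures its weak topology. A network predicts a scalar $Y(\mu,\tau)$ at the token $\tau$.

**Definition 1 (Latent size).** A network has *latent size* at most $P$ if

$$Y(\mu,\tau)=\psi(z_1,\dots,z_P,\tau),\qquad z_j=\mu\big(\varphi_j^{\,z_1,\dots,z_{j-1}}\big),$$

where each test function $\varphi_j^{\,z_1,\dots,z_{j-1}}:T\to\mathbb R$ is continuous. The map $\psi$, and the way each test function depends on the earlier sums, are arbitrary. The same definition applies to a function $F(\mu)$.

After any number of slice blocks, a token's state is a function of that token and of the sums formed so far. A softmax average is a ratio of such sums. The surface form of ISLA, with $D$ blocks, $M$ slices, and width $C$, therefore has latent size $O(DMC)$. The definition also covers measure-weighted Transolver, Deep Sets, linear attention, and Perceiver models, with or without frames computed from pooled moments. Slice attention spends at least one operation per token on each sum, so it costs $\Omega(NP)$ on $N$ tokens.

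**Consistency.** We call $Y$ *consistent* if it is continuous on $\mathcal P(T)\times T$. Its predictions then converge along every weakly convergent sequence of weighted token sets. This is stronger than convergence along the meshes of one smooth surface, and it is automatic for a measure-weighted network whose layers are continuous.

**Exactness.** The *defect* of $Y$ is

$$\eta=\sup_{g,\mu,\tau}\,\lvert Y(g\mu,g\tau)-Y(\mu,\tau)\rvert ,$$

and $Y$ is *exactly equivariant* if $\eta=0$. The defect of a function $F(\mu)$ is defined in the same way. These conditions concern only the output.

## 3 The Price of Exact Symmetry

### 3.1 From Two Sums to the Size of the Mesh

Let $u_f$ be the harmonic function in the unit disc with boundary values $f:S^1\to\{-1,0,1\}$. The tokens are pairs $(x,a)\in S^1\times\{-1,0,1\}$, and the input $\mu_f$ is the law of $(x,f(x))$ for uniform $x$. The task is to predict the temperature $u_f(rx)$ at a fixed depth below the wall. The *error* of a network on a family $\mathcal F$ is

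$$\sup_{f\in\mathcal F}\ \big\lVert\, Y(\mu_f,(x,f(x)))-u_f(rx)\,\big\rVert ,$$

where $\lVert\cdot\rVert$ is the root mean square over $x\in S^1$.

**Theorem 1 (Linear latent size is necessary).** For every $\varepsilon\in(0,\tfrac12)$ there is a constant $c_\varepsilon$ with the following property. For every $m\ge1$ there are a radius $r<1$ and a rotation-closed family $\mathcal F$ of piecewise constant data, each with at most $N=c_\varepsilon m$ jumps, such that:

1. A consistent network with latent size $2$ and six ReLU units has error at most $\varepsilon$.
2. Every consistent, exactly equivariant network with latent size less than $2m$ has error at least $\tfrac12-\varepsilon$. The same holds with exactness replaced by $\eta\le 1/(c_\varepsilon(\Lambda+m))$, if the network is $\Lambda$-Lipschitz in $\mu$ for the Wasserstein distance $W_1$.
3. A consistent, exactly equivariant network with latent size at most $N$ has error at most $\varepsilon$.

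The prediction $f(x)/2$ uses no sums and has error at most $\tfrac12+\varepsilon$ on this family. Below the threshold $2m$, communication therefore gives an exactly equivariant network almost no benefit. The failure occurs on quadratures with $O(N)$ tokens, on which the small network still succeeds (Appendix A.2). Exact symmetry thus raises the cost of slice attention from $O(N)$ to $\Omega(N^2)$.

The family contains coarse patterns, which penetrate to the chosen depth, and fine patterns, which do not. All have the same distribution of values. The small network tells them apart by looking through one fixed window, and it is exactly equivariant on $\mathcal F$. The price is paid for guaranteeing equivariance on all other boundary data as well.

### 3.2 A Borsuk–Ulam Theorem for Pooled Networks

Let $G=\mathrm{SO}(2)$. In this subsection $G$ acts on each space $\mathbb C^k$ by $y_j\mapsto e^{i\ell_j\theta}y_j$, with any nonzero integers $\ell_j$, and $S(\mathbb C^k)$ is the unit sphere.

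**Theorem 2 (Blind spots).** Let $\mathcal C\subset\mathcal P(T)$ be compact, convex, and invariant. Let $F:\mathcal C\to\mathbb R$ be continuous, with latent size less than $2m$ and defect at most $\eta$. For all continuous equivariant maps $\iota:S(\mathbb C^m)\to\mathcal C$ and $\Phi:\mathcal C\to\mathbb C^k$,

$$\min_y F(\iota(y))\ \le\ \max\{F(\mu):\Phi(\mu)=0\}+k\eta. \tag{1}$$

In particular, if $\eta=0$ and all members of $\mathcal C$ have the same rotational average $\sigma$, then $F(\iota(y))=F(\sigma)$ for some $y$. This last conclusion can fail at latent size $2m$.

If the pooled sums formed an equivariant vector, the last conclusion would be the classical Borsuk–Ulam theorem for the circle group. Here the group does not act on the sums at all, so the proof works with the superlevel sets of $F$. A set decided by $P$ adaptive linear measurements has no cohomology in degree $P$ or above. An invariant compact set with no cohomology in degree $2m-1$ or above cannot contain an equivariant image of $S(\mathbb C^m)$ unless it also contains a fixed point.

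### 3.3 The Price for Each Pair of Inputs in Three Dimensions

Let $G=\mathrm{SO}(3)$, let $H_\ell$ be its real irreducible representation of degree $\ell$ and dimension $2\ell+1$, and write $\bar\mu=\int_G g\mu\,dg$. The *order* $t(\mu)$ is the least $\ell\ge1$ such that $\mu(\Psi)\ne0$ for some continuous equivariant map $\Psi:T\to H_\ell$. It is finite unless $\mu=\bar\mu$, by the Peter–Weyl theorem.

Inputs with different rotational averages are separated by one invariant sum. The next theorem covers all remaining pairs.

**Theorem 3 (The order sets the price).** Let $\mu,\nu\in\mathcal P(T)$ satisfy $\bar\mu=\bar\nu$ and $\nu\notin G\mu$, and let $t=\min\{t(\mu),t(\nu)\}$.

1. Every consistent, exactly equivariant network with latent size at most $t$ satisfies $Y(\mu,\cdot)=Y(\nu,\cdot)=Y(\bar\mu,\cdot)$. In particular, it predicts a spherically symmetric function of the token.
2. Some continuous invariant function with latent size at most $2t+61$ takes different values at $\mu$ and $\nu$.
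3. Some continuous function with latent size at most $7$ equals $0$ on $G\mu$ and $1$ on $G\nu$.

For example, place equally weighted tokens with radial normals at the points of a spherical $n$-design. This input has order greater than $n$, and such designs exist for every number of points above a constant times $n^2$ (Bondarenko et al., 2013). Hence there are two inputs, with $N$ and $N+1$ tokens, whose exactly invariant separation needs $\Omega(\sqrt N)$ sums.

The proof of clause 1 is algebraic. Any two subspaces of dimension at most $t$, in a representation with no degree below $t$, become independent after a generic rotation. The sums computed in one pose can then be held fixed while those computed in another pose are moved into a countable set. An invariant output can thus take only countably many values, and continuity makes it constant.

## 4 Removing One Hypothesis at a Time

Each of the following changes removes the obstruction of Theorem 1.

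**Equivariance in distribution.** Apply the small network after a uniformly random rotation of the tokens. The latent size is still $2$, and the error is at most $\varepsilon$ for every draw. The law of the output is exactly equivariant.

**No consistency.** Rotate the first token of the list to a fixed position and apply the small network. The result is exactly equivariant under rotations. Outside $\mathcal F$ it depends on which cell is listed first, so it is not a function of the boundary.

**Pairwise interactions.** The Poisson integral solves the task exactly, and it is equivariant and consistent. It forms a different sum for each token. Local message passing and the boundary read in ISLA's interior form also do so, and Theorem 1 does not limit them.

**A declared frame.** If the problem supplies a full frame, the network can work in its coordinates at no extra cost. In the plane, one global direction suffices. In three dimensions one direction leaves an $\mathrm{SO}(2)$ symmetry, to which Theorem 2 applies.

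## 5 Related Work

**The cost of symmetry.** The closest results each fix a mechanism. Tahmasebi & Weber (2026) show that symmetrizing a function class by a fixed weighted average over a finite group can take $\lvert G\rvert$ evaluations exactly and $O(\log\lvert G\rvert)$ approximately. Chlon & Chlon (2026) compute the loss incurred by a symmetric bilinear head of bounded rank, which must use irreducible blocks whole, and note that a deep model may route around such a head. Theorem 3 shows that routing through further sums saves at most a factor of two on the first block. Ông & Bökman (2026) classify the equivariant single layers of multi-head attention, and Dym et al. (2024) prove that continuous canonicalization is often impossible.

Low-degree steerable features are known to degenerate on symmetric inputs (Joshi et al., 2023; Cen et al., 2024), and Lin et al. (2026) apply Borsuk–Ulam theorems to equivariant feature maps. Those results assume that the features are equivariant. With interactions between all pairs, scalar and vector channels are already complete (Dym et al., 2026).

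**Pooling bottlenecks.** Wagstaff et al. (2022) and Zweig & Bruna (2022) bound the latent size that Deep Sets need for certain targets, the former by a Borsuk–Ulam argument. Their targets are hard without any rotation constraint. Ours is easy without one.

**Techniques.** Combining the topology of a decision tree with a fixed-point theorem is the idea of Kahn et al. (1984). Björner et al. (1992) give topological bounds for linear decision trees. We use the cohomological index of Fadell & Rabinowitz (1978), and our sphere of sign patterns is modeled on Hobby & Rice (1965). Lemma 3 is a version of the transversality of osculating flags (Eisenbud & Harris, 1983). Lemma 5 uses a Helly property of cosets, as in Domokos (2007). Clause 3 of Theorem 3 is a standard dimension count, as in Dym & Gortler (2025).

## 6 Limitations and Conclusion

**Limitations.** The bounds concern worst-case representation. They do not show that training with augmentation finds the small network. They do not explain errors on current benchmarks, where the published ISLA forms more than $10^6$ sums. They bound latent size, and structured transforms can evaluate many sums faster than slice attention does. Max pooling is outside Definition 1. Theorem 3, unlike Theorems 1 and 2, needs zero defect. We leave open its factor of two, and whether a textured sphere with $N$ shape-regular cells can force $\Omega(N)$ sums under $\mathrm{SO}(3)$.

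**Conclusion.** A small pooled state, consistency under remeshing, and exact equivariance cannot in general be combined without losing accuracy. On a linear Dirichlet problem, the guarantee of exact symmetry raises the number of sums from two to the order of the number of cells, whatever the depth and internal design of the network.

## Appendix A: Proofs

**Appendix overview.** Section A.1 proves Theorem 2, and Section A.2 derives Theorem 1 from it. Section A.3 proves Theorem 3 and is independent of the first two.

### A.1 Proof of Theorem 2

Let $H^*$ be Čech cohomology with rational coefficients. On compact Hausdorff spaces it has a Mayer–Vietoris sequence for closed covers. It is also continuous: the cohomology of a decreasing intersection is the direct limit of the cohomologies (Spanier, 1966, Chapter 6).

For a compact space $X$ with an action of $G=\mathrm{SO}(2)$, let $H_G^*(X)=H^*(X\times_GS^\infty)$. Let $e\in H_G^2(X)$ be the Euler class of the circle bundle $X\times S^\infty\to X\times_GS^\infty$. Equivariant maps pull $e$ back to $e$. We use two standard facts (see Fadell & Rabinowitz, 1978).

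- **Gysin sequence.** There is an exact sequence $H^{j+1}(X)\to H_G^j(X)\xrightarrow{\ \cup e\ }H_G^{j+2}(X)$, natural for equivariant maps.
- **Spheres.** For an action with nonzero weights, $H_G^*(S(\mathbb C^k))=\mathbb Q[e]/(e^k)$.

**Lemma 1.** Let $\mathcal C\subset\mathcal P(T)$ be compact and convex, and let $F:\mathcal C\to\mathbb R$ be continuous with latent size at most $P$, where $P\ge1$. Then $Z=\{F\ge b\}$ satisfies $H^j(Z)=0$ for all $b\in\mathbb R$ and $j\ge P$.

*Proof.* We use induction on $P$. For a compact interval or a point $I$, let $Z_I=\{\mu\in Z:\mu(\varphi_1)\in I\}$, which is compact. On the compact convex set $\{\mu\in\mathcal C:\mu(\varphi_1)=c\}$, the function $F$ has latent size at most $P-1$.

Fix $j\ge P$. If $P\ge2$, induction gives $H^{j-1}(Z_c)=H^j(Z_c)=0$ for every $c$. If $P=1$, then $Z_c$ is convex or empty. Its positive-degree cohomology then vanishes, and its degree-zero classes are constants, which extend to any larger set.

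In both cases, for $a<c<a'$ the connecting map $H^{j-1}(Z_c)\to H^j(Z_{[a,a']})$ of the Mayer–Vietoris sequence is zero. Hence

$$H^j(Z_{[a,a']})\longrightarrow H^j(Z_{[a,c]})\oplus H^j(Z_{[c,a']})$$

is injective. Given a nonzero class in $H^j(Z)$, repeated bisection yields nested intervals that shrink to a point $c$ and over each of which the class is nonzero. By continuity it is nonzero in $H^j(Z_c)=0$, a contradiction. ∎

**The inequality.** Let $b=\min_yF(\iota(y))$ and $F_*(\mu)=\min_gF(g\mu)$. The function $F_*$ is continuous and invariant, and $F-\eta\le F_*\le F$. For $0\le i\le k$ put

$$X_i=\{F_*\ge b-i\eta\},\qquad Z_i=\{F\ge b-i\eta\}.$$

Each $X_i$ is compact and invariant, and $X_i\subset Z_i\subset X_{i+1}$ for $i<k$.

We claim that $e^{m-1+i}\neq0$ in $H_G^*(X_i)$. The image of $\iota$ is invariant, so it lies in $X_0$. Since $e^{m-1}\ne0$ on $S(\mathbb C^m)$, the claim holds for $i=0$.

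Suppose that it holds for some $i<k$, put $j=m-1+i$, and suppose that $e^{j+1}=0$ on $X_{i+1}$. By the Gysin sequence, $e^j\in H_G^{2j}(X_{i+1})$ is the image of a class in $H^{2j+1}(X_{i+1})$. The restriction of that class to $X_i$ factors through $H^{2j+1}(Z_i)$. This group vanishes by Lemma 1 with $P=2m-1$. By naturality $e^j=0$ on $X_i$, a contradiction. This proves the claim.

In particular $e^k\ne0$ on $X_k$. If $\Phi$ had no zero in $X_k$, then $\Phi/\lvert\Phi\rvert$ would map $X_k$ equivariantly to $S(\mathbb C^k)$, where $e^k=0$. So some $\mu\in X_k$ has $\Phi(\mu)=0$. It satisfies $F(\mu)\ge b-k\eta$, which is (1).

**The exact case.** Let $\eta=0$, and suppose that all members of $\mathcal C$ have average $\sigma$. Then $\sigma\in\mathcal C$, by compactness and convexity. Put $F'=\lvert F-F(\sigma)\rvert$.

Say that a continuous $\varphi:T\to\mathbb C$ has *weight* $\ell$ if $\varphi(e^{i\theta}\tau)=e^{i\ell\theta}\varphi(\tau)$. Such functions span a dense subspace of the continuous functions, by Fejér's theorem. Every $\mu\in\mathcal C$ agrees with $\sigma$ on functions of weight zero, and $\sigma$ annihilates the others. So every $\mu\ne\sigma$ has $\mu(\varphi)\ne0$ for some $\varphi$ of nonzero weight.

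For $c>0$, the set $\{F'\ge c\}$ is compact and omits $\sigma$. Finitely many such moments therefore give a map $\Phi$ with no zero on it. By (1), $\min F'\circ\iota<c$. Since $c$ is arbitrary, the minimum is zero.

**Sharpness.** For $y\in S(\mathbb C^m)$, with weights $1,\dots,m$, define

$$s_y(\theta)=\operatorname{Re}\sum_{j=1}^m y_je^{-ij\theta}. \tag{2}$$

On $T=S^1$ let $\iota(y)$ have density $1+s_y/\sqrt m$. The invariant function $\sum_{j=1}^m\lvert\mu(e^{ij\theta})\rvert^2$ has latent size $2m$. It vanishes at the uniform measure and at no $\iota(y)$. ∎

### A.2 Proof of Theorem 1

On the circle, *measure* means $d\theta/2\pi$, while lengths and distances are in radians. We use two classical inequalities.

- **Bernstein.** A trigonometric polynomial $s$ of degree at most $K$ has $\lVert s'\rVert_\infty\le K\lVert s\rVert_\infty$.
- **Bohr (1935).** If $\lvert h\rvert\le1$ and $h$ has no Fourier modes with $\lvert j\rvert\le n$, then its primitive of mean zero is bounded by $\pi/(2n)$. Hence $\lvert\int_Ih\,d\theta\rvert\le\pi/n$ for every arc $I$.

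**Lemma 2.** Let $\kappa$ be the Fejér kernel of degree $1/\delta$, or the Poisson kernel of radius $1-\delta\ge\frac12$. If $\lvert f\rvert\le1$ is piecewise constant with at most $q\ge1$ jumps, then $\lVert\kappa*f-f\rVert^2\le14\sqrt{q\delta}$.

*Proof.* Both kernels are probability densities with $\kappa(h)\le\pi^2\delta/h^2$ on $[-\pi,\pi]$. Their mass outside $[-h_0,h_0]$ is thus at most $\pi\delta/h_0$. Also $\lVert f(\cdot-h)-f\rVert^2\le\min\{4,\,2q\lvert h\rvert/\pi\}$. Jensen's inequality gives the bound $2qh_0/\pi+4\pi\delta/h_0$. Take $h_0=\sqrt{\delta/q}$. ∎

**Parameters.** Put $\alpha=\varepsilon/5$ and $p=(1-\alpha)/2$, and choose in order:

- the least integer $K$ with $14\sqrt{2m/K}<\alpha/8$;
- $\delta$ with $14\sqrt{4K\delta}=\alpha^2$, and $r=1-\delta$;
- the least integer $n\ge16\pi K$ with $r^n\le\alpha$, and $m'=m+2n$.

The numbers $K$, $n$, and $m'$ are $O_\varepsilon(m)$. We take $c_\varepsilon$ to be an integer large enough that $N=c_\varepsilon m\ge\max\{4m',\,256\pi K\}$.

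**The family.** A *pattern* is a piecewise constant $f:S^1\to\{-1,0,1\}$ whose *hot set* $\{f=1\}$ and *cold set* $\{f=-1\}$ each have measure $p$.

- A pattern is *coarse* if it has at most $4K$ jumps and its hot and cold sets are at distance at least $1/K$.
- A pattern is *fine* if it has at most $4m'$ jumps and the indicators of its hot and cold sets have no Fourier modes with $1\le\lvert j\rvert\le n$.

Let $\mathcal F$ consist of the coarse and the fine patterns. It is closed under rotations. By Lemma 2 and Parseval's identity,

$$\lVert u_f(r\,\cdot)-f\rVert\le\alpha\quad(f\text{ coarse}),\qquad \lVert u_f(r\,\cdot)\rVert\le r^n\le\alpha\quad(f\text{ fine}). \tag{3}$$

**Clause 1.** Let $\beta=1/(2K)$, $\zeta=\beta/(64\pi)$, and $w(x)=(x_1-\cos\beta)/(1-\cos\beta)$. On the circle $w\le1$. It is positive exactly on the arc $\lvert\theta\rvert<\beta$, and at least $\frac12$ on the arc $\lvert\theta\rvert\le\beta/2$. Define

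$$z_\pm=\mu\big(\operatorname{ReLU}(w(x)\pm a-1)\big),\qquad \gamma=\min\{1,\ z_+/\zeta,\ z_-/\zeta\},$$

$$Y(\mu,(x,a))=\operatorname{ReLU}(a-\gamma)-\operatorname{ReLU}(-a-\gamma).$$

The minimum takes two ReLUs, with skip connections, so there are six in all. For a pattern, $z_+$ and $z_-$ are the integrals of $\operatorname{ReLU}(w)$ over the hot and cold sets.

If $f$ is coarse, the open arc $\lvert\theta\rvert<\beta$ misses one of these sets. Then $\gamma=0$ and $Y=f(x)$.

If $f$ is fine, Bohr's inequality shows that each set meets the arc $\lvert\theta\rvert\le\beta/2$ in length at least $p\beta-\pi/n\ge\beta/8$. Then $z_\pm\ge\beta/(32\pi)=2\zeta$, so $\gamma=1$ and $Y=0$.

By (3) the error is at most $\alpha$.

**Clause 3.** Pool $\mu(ae^{-ij\theta})$ for $0\le j\le n$, which takes $2n+1\le N$ real sums. Output the Poisson series truncated at degree $n$. This network is continuous and exactly equivariant, and its error is at most $r^n\le\alpha$.

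**Clause 2: two spheres of patterns.** Let $\mathcal C$ be the set of measures on $S^1\times\{-1,0,1\}$ whose first marginal is uniform and whose second marginal is $(p,\alpha,p)$. Its members are given by densities $\rho_{-1},\rho_0,\rho_1\in[0,1]$ with sum one. The set $\mathcal C$ is compact, convex, and invariant. All its members have the same average $\sigma$, whose densities are constant.

For a nonconstant real trigonometric polynomial $s$, let $Q(s)$ be the pattern that is hot where $s$ exceeds its upper $p$-quantile and cold where $s$ is below its lower $p$-quantile. Up to its values at finitely many points, it has at most $4\deg s$ jumps. The distribution function of $s$ is continuous, and strictly increasing on the range of $s$. Its quantiles therefore depend continuously on $s$. By dominated convergence, $s\mapsto Q(s)\in L^1$ is continuous on nonconstant polynomials of bounded degree. This map commutes with rotations. The same two properties hold for $s\mapsto\operatorname{sign}(s-\operatorname{median}s)$.

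For $y\in S(\mathbb C^m)$, take $s_y$ from (2) and put $\chi_y=\operatorname{sign}(s_y-\operatorname{median}s_y)$. This function has at most $2m$ jumps and takes each sign on half the circle. Let $\tilde s_y$ be its Fejér mean of degree $K$, so that $\lvert\tilde s_y\rvert\le1$.

By Lemma 2, $\lVert\tilde s_y-\chi_y\rVert^2<\alpha/8$. Thus $\lvert\tilde s_y-\chi_y\rvert<\frac12$ outside a set of measure less than $\alpha/2$. The sets $\{\tilde s_y>\frac12\}$ and $\{\tilde s_y<-\frac12\}$ both have measure greater than $p$, so they contain the hot and cold sets of $Q(\tilde s_y)$. By Bernstein's inequality they are at distance at least $1/K$. Hence $Q(\tilde s_y)$ is coarse.

We obtain two continuous equivariant maps into $\mathcal C$:

$$\iota_{\mathrm c}(y)=\mu_{Q(\tilde s_y)}\quad\big(y\in S(\mathbb C^m)\big),\qquad \iota_{\mathrm f}(y)=\mu_{Q(s_y)}\quad\big(y\in S(\mathbb C^{m'})\big).$$

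In the second map, (2) is used with $m'$ in place of $m$. For $q\ge1$, let $\Phi_q:\mathcal C\to\mathbb C^{2q}$ list the Fourier coefficients of $\rho_1$ and $\rho_{-1}$ at frequencies $1,\dots,q$. The pattern $Q(s_y)$ is fine whenever $\Phi_n(\iota_{\mathrm f}(y))=0$.

**Clause 2: a blind spot in each sphere.** If $\Phi_q(\mu)=0$, then none of the three densities of $\mu$ has a mode with $1\le\lvert j\rvert\le q$. Integrating a $1$-Lipschitz test function by parts on each of the three circles and applying Bohr's inequality gives

$$W_1(\mu,\sigma)\le 3\pi/(2q)\le5/q. \tag{4}$$

Let $Y$ be a network as in clause 2, and define

$$F(\mu)=\max_\tau\,\lvert Y(\mu,\tau)-Y(\sigma,\tau)\rvert .$$

This function is continuous, has latent size less than $2m$, and has defect at most $2\eta$. Choose $q\ge n$ such that

$$F\le\alpha\ \text{ on }\{\Phi_q=0\},\qquad 4q\eta\le\alpha .$$

If $\eta=0$, every large $q$ works, by (4) and continuity at $\sigma$. In the Lipschitz case take $q=n+\lceil5\Lambda/\alpha\rceil$. The second condition then holds once $c_\varepsilon$ is large enough.

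Apply (1) to $F$, $\iota_{\mathrm c}$, and $\Phi_q$. It gives a coarse pattern $f_{\mathrm c}$ with $F(\mu_{f_{\mathrm c}})\le\alpha+4q\eta\le2\alpha$.

Next, for $\lambda>0$, consider $F+\lambda\lvert\Phi_n\rvert$. It has latent size less than $2m+4n=2m'$ and defect at most $2\eta$, and it equals $F$ on $\{\Phi_q=0\}$. By (1) it is at most $2\alpha$ at some point $\iota_{\mathrm f}(y_\lambda)$. Let $\lambda\to\infty$ and take a limit point $y$ of the $y_\lambda$. Then $\Phi_n(\iota_{\mathrm f}(y))=0$, so $f_{\mathrm f}=Q(s_y)$ is a fine pattern with $F(\mu_{f_{\mathrm f}})\le2\alpha$.

**Clause 2: the error.** Fix $x_0\in S^1$ and put $h(a)=Y(\sigma,(x_0,a))$. Since $\sigma$ is invariant, $\lvert Y(\sigma,(x,a))-h(a)\rvert\le\eta\le\alpha$ for all $x$. On both patterns, the prediction is therefore within $3\alpha$ of $h\circ f$.

By (3), the errors on $f_{\mathrm c}$ and $f_{\mathrm f}$ are at least

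$$\lVert h\circ f_{\mathrm c}-f_{\mathrm c}\rVert-4\alpha\qquad\text{and}\qquad\lVert h\circ f_{\mathrm f}\rVert-4\alpha .$$

All patterns have the same distribution of values, so $\lVert h\circ f_{\mathrm f}\rVert=\lVert h\circ f_{\mathrm c}\rVert$. By the triangle inequality the two errors sum to at least $\lVert f_{\mathrm c}\rVert-8\alpha\ge1-9\alpha$. One of them is at least $\frac12-\varepsilon$. ∎

**Which inputs are used.** The proof uses consistency and equivariance only on $\mathcal C$. This set is the weak closure of the inputs $\mu_f$ given by patterns: divide the circle into short arcs and fill each in the proportions prescribed by the densities. For a consistent network it therefore suffices to assume equivariance on actual Dirichlet data.

**Finite meshes.** For $f\in\mathcal F$, divide the circle into at most $2N$ arcs of measure at most $1/N$, on each of which $f$ is constant. Consider the finite sets of weighted tokens $(x,f(x))$ that give each arc its correct measure.

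On any of them, $z_\pm$ differs from its exact value by at most $2/N\le\zeta$, because $\operatorname{ReLU}(w)$ has total variation $2$. For a coarse pattern one of the two sums is still zero. So the small network makes the same prediction as on $\mu_f$.

Richter's theorem (1957) states that the means of $k$ integrable functions under a probability measure are reproduced by a probability measure with at most $k+1$ atoms. Apply it to the indicators of the arcs and the $P$ test functions that a given network uses on $\mu_f$. This gives a token set of the above kind, with at most $2N+P+1$ tokens, on which that network also predicts as on $\mu_f$. The failure in clause 2 thus occurs on $O(N)$ tokens.

### A.3 Proof of Theorem 3

In the next two lemmas, $V$ is a finite-dimensional real orthogonal representation of $G=\mathrm{SO}(3)$ whose irreducible summands all have degree at least $t$. We identify $V$ with its dual.

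**Lemma 3.** If $A,B\subset V$ are subspaces of dimension at most $t$, then $gA\cap B=\{0\}$ for almost every $g\in G$.

*Proof.* Complexify, so that $\mathrm{SL}_2(\mathbb C)$ acts, with nilpotent raising and lowering operators $J_+$ and $J_-$. The Plücker coordinates of $e^{sJ_+}A$ are polynomials in $s$. This subspace therefore converges in the Grassmannian as $s\to\infty$, to a limit $A_\infty$ that is fixed by every $e^{sJ_+}$.

So $J_+$ acts nilpotently on $A_\infty$, and $A_\infty\subset\ker J_+^t$. Likewise $e^{sJ_-}B$ converges to a subspace $B_\infty\subset\ker J_-^t$.

In a summand of degree $\ell\ge t$, the kernel of $J_+^t$ is spanned by the vectors of weights $\ell-t+1,\dots,\ell$, which are positive. The kernel of $J_-^t$ has only negative weights. Hence $A_\infty\cap B_\infty=\{0\}$. This is an open condition, so $e^{sJ_+}A\cap e^{sJ_-}B=\{0\}$ for large $s$.

Let $\mathbf a$ and $\mathbf b$ be the exterior products of bases of $A$ and $B$. We have shown that the holomorphic map $g\mapsto g\mathbf a\wedge\mathbf b$ is not identically zero on $\mathrm{SL}_2(\mathbb C)$. It is then not identically zero on the real form $\mathrm{SU}(2)$. It is real analytic on that connected group, so its zero set there has measure zero. ∎

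**Lemma 4.** Let $U\subset V$ be open and invariant. An invariant function $F:U\to\mathbb R$ that is determined by $t$ adaptively chosen linear functionals takes only countably many values.

*Proof.* A *run* is an initial segment of the list of functionals and values produced on some point of $U$. Call a run *rational* if each functional that is independent of its predecessors has a rational value. The remaining values are determined by earlier ones, so there are countably many rational runs. For a rational run $R$, let $B_R$ be the span of its functionals and, if $R$ is incomplete, of the next functional. Then $\dim B_R\le t$.

Fix $x\in U$, and let $A$ be the span of the functionals used on $x$. By Lemma 3 there is one $g$ with $gA\cap B_R=\{0\}$ for every rational run $R$. Every point of $U\cap(x+A^\perp)$ has the same complete run as $x$. By invariance, $F=F(x)$ on

$$S=U\cap\big(gx+(gA)^\perp\big).$$

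We construct $x_0=gx,\ x_1,\dots,x_t\in S$ such that the first $j$ steps on $x_j$ form a rational run. Given $x_j$, let $R$ be that run, $B$ the span of its functionals, and $b$ the next functional.

If $b\in B$, put $x_{j+1}=x_j$. Otherwise $b\notin gA+B$, because $gA\cap B_R=\{0\}$. So there is a vector $v\perp gA+B$ with $\langle b,v\rangle\ne0$. Put $x_{j+1}=x_j+sv$, with $s$ small enough that $x_{j+1}\in U$ and chosen so that $\langle b,x_{j+1}\rangle$ is rational. This point lies in $S$ and has the same first $j$ steps as $x_j$.

Thus $F(x)=F(x_t)$ is the output of a complete rational run. ∎

**Clause 1.** For $\omega\in C(G)$ write $\omega*\mu=\int_G\omega(g)\,g\mu\,dg$, so that $1*\mu=\bar\mu$.

First, matrix coefficients of degree $1\le\ell<t$ annihilate $\mu$. Let $\omega(g)=\langle v,gv'\rangle$ with $v,v'\in H_\ell$, and let $\varphi\in C(T)$. The map

$$\Psi(\tau)=\int_G\varphi(g\tau)\,g^{-1}v\,dg$$

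is continuous and equivariant. Hence $(\omega*\mu)(\varphi)=\langle\mu(\Psi),v'\rangle=0$.

Fix $n\ge t$. Let $V$ be the span of the real matrix coefficients of degrees $t,\dots,n$, with $G$ acting by left translation. Let

$$\Omega=\{\omega\in V:\bar\mu+\omega*\mu\ge0\}.$$

This set is convex and invariant. It contains every $\omega\in V$ with $\lVert\omega\rVert_\infty<1$, so $0$ is an interior point. The map $\omega\mapsto\bar\mu+\omega*\mu$ from $\Omega$ to $\mathcal P(T)$ is affine, continuous, and equivariant. The function

$$F(\omega)=\max_\tau\,\lvert Y(\bar\mu+\omega*\mu,\tau)-Y(\bar\mu,\tau)\rvert$$

is therefore continuous and invariant. Each pooled sum is a known constant plus a linear functional of $\omega$, so $F$ is determined by $t$ adaptively chosen linear functionals.

By Lemma 4, $F$ takes countably many values on the interior of $\Omega$. That interior is connected, so $F=F(0)=0$ on it. By continuity $F=0$ on all of $\Omega$.

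Finally, let $\kappa_n$ be $(1+\operatorname{tr}g)^n$, normalized to have integral one. It is nonnegative, has degree at most $n$, and concentrates at the identity as $n\to\infty$. So $\kappa_n*\mu\to\mu$. By the first step, $\kappa_n*\mu=\bar\mu+\omega_n*\mu$, where $\omega_n$ is the part of $\kappa_n$ of degree at least $t$. This measure is nonnegative, so $\omega_n\in\Omega$ and $Y(\kappa_n*\mu,\cdot)=Y(\bar\mu,\cdot)$. Consistency gives $Y(\mu,\cdot)=Y(\bar\mu,\cdot)$. The same argument applies to $\nu$. ∎

**Lemma 5.** Let $\Gamma$ be a proper closed subgroup of $\mathrm{SO}(3)$, and let $\nu\notin\Gamma\mu$. There is a $\Gamma$-invariant subspace $E\subset C(T)$ of dimension at most $60$ such that $\nu|_E\ne(\gamma\mu)|_E$ for every $\gamma\in\Gamma$.

*Proof.* By the classification of the closed subgroups of $\mathrm{SO}(3)$, either $\lvert\Gamma\rvert\le60$ or $\Gamma$ lies in a conjugate of $\mathrm O(2)$.

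In the first case, $C(T)$ is not a finite union of proper subspaces. So some $\varphi$ has $\nu(\varphi)\ne(\gamma\mu)(\varphi)$ for all $\gamma\in\Gamma$. Let $E$ be the span of its translates by $\Gamma$.

In the second case, $\Gamma_0=\Gamma\cap\mathrm{SO}(2)$ has index at most two. Write $\Gamma=\Gamma_0\cup\Gamma_0s$, and fix $\mu'\in\{\mu,s\mu\}$. For a function $\varphi$ of weight $\ell$, as in Section A.1, let

$$S_\varphi=\{\gamma\in\Gamma_0:(\gamma\mu')(\varphi)=\nu(\varphi)\}=\{\gamma\in\Gamma_0:\gamma^\ell\mu'(\varphi)=\nu(\varphi)\}.$$

Each $S_\varphi$ is empty, all of $\Gamma_0$, or a coset of a finite cyclic group. Their common intersection is empty, because these functions span a dense subspace.

We claim that at most three of them already have empty intersection. If none is empty, then one of them, say $S_0$, is a finite coset. Identify it with $\mathbb Z/n$. Each set $S_\varphi\cap S_0$ is then empty or a residue class modulo a divisor of $n$. By the Chinese remainder theorem, residue classes that meet pairwise have a common element. So two of these sets are disjoint, which proves the claim.

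The two choices of $\mu'$ give at most six functions. Their real and imaginary parts span a $\Gamma_0$-invariant space of dimension at most $12$. Adding its translate by $s$ gives $E$. ∎

**Clause 2.** By symmetry we may assume that $t=t(\mu)$. Take an equivariant $\Psi:T\to H_t$ with $v=\mu(\Psi)\ne0$. The stabilizer $\Gamma$ of $v$ is a proper closed subgroup.

The orbit $Gv$ is a compact submanifold of $H_t$. On an invariant tubular neighborhood of it, the nearest-point projection $\Pi$ is continuous and equivariant. Let $\chi$ be a continuous invariant function that equals $1$ on $Gv$ and has compact support in this neighborhood.

If $\nu(\Psi)\notin Gv$, choose $\chi$ to vanish at $\nu(\Psi)$. Then $\lambda\mapsto\chi(\lambda(\Psi))$ separates $\mu$ from $\nu$ with $2t+1$ sums.

Otherwise rotate $\nu$ so that $\nu(\Psi)=v$, and take $E$ from Lemma 5. Put

$$d(\lambda)=\min_{\gamma\in\Gamma}\,\lVert(\lambda-\gamma\mu)|_E\rVert ,$$

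in the norm dual to the supremum norm. This function is continuous and $\Gamma$-invariant, and $d(\mu)=0<d(\nu)$. For $\lambda\in\mathcal P(T)$ let $z=\lambda(\Psi)$ and define

$$F(\lambda)=\chi(z)\,d(g^{-1}\lambda),\qquad\text{where } gv=\Pi(z),$$

with $F(\lambda)=0$ when $\chi(z)=0$.

The rotation $g$ is unique up to right multiplication by $\Gamma$, so $F$ is well defined. It is invariant because $\Pi$ is equivariant. It is continuous because $G\to Gv$ has continuous local sections. It is determined by the $2t+1$ coordinates of $z$, followed by the values of $\lambda$ on a basis of $gE$. Finally, $F(\mu)=0<F(\nu)$. ∎

**Clause 3.** By the Peter–Weyl theorem, the finite-dimensional invariant subspaces have dense union in $C(T)$. Since $G\times G$ is compact, there is one such subspace $W$ on which $g\mu-h\nu\ne0$ for all $g,h\in G$.

Consider the tuples $(g,h,\varphi_1,\dots,\varphi_7)\in G^2\times W^7$ with $(g\mu-h\nu)(\varphi_i)=0$ for every $i$. They form a smooth manifold of dimension

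$$6+7(\dim W-1)<7\dim W.$$

By Sard's theorem its projection to $W^7$ is not surjective. For seven functions outside the image, the pooled sums map $G\mu$ and $G\nu$ to disjoint compact subsets of $\mathbb R^7$. A continuous readout that equals $0$ on the first and $1$ on the second completes the proof. ∎
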